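# How many extremes can a weighted bootstrap reproduce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian $m$ out of $n$ bootstrap of Ishwaran, James and Zarepour imitates the extremes of a heavy-tailed sample by multiplying the observations by gamma weights. We ask when it reproduces, in total variation, the joint law of the $k$ largest of $n$ positive i.i.d. observations divided by the $(k+1)$th largest. Under a second order von Mises condition with exponent $\rho$, a suitable $m$ exists if $k=o\{(n/\log n)^{2\rho/(2\rho+1)}\}$. Outside this range, no non-negative multipliers independent of the data are consistent throughout the class. For exact Pareto data of index $\alpha$, the least expected error over all such multipliers is $2\Phi(\frac12\sqrt{k\log n/n})-1+o(1)$. Beta weights attain this value when $k\log n/n$ has a positive finite limit, while gamma weights can be consistent only if $k=o\{n/(\log n)^{1+\alpha}\}$.

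*MSC:* primary 62G09, 62G32; secondary 60G70, 60F05

*Keywords:* Bayesian bootstrap; Order statistics; Total variation; Lower bound; Broken sample

## 1. Introduction

The bootstrap of Efron (1979) fails for sample extremes. The usual repair is to resample $m=o(n)$ observations. See Deheuvels et al. (1993), Athreya and Fukuchi (1997) and, for point processes, Zarepour and Knight (1999). Del Barrio and Matrán (2000) gave corresponding conditions on general weights for the heavy-tailed mean.

Building on Rubin (1981), Ishwaran et al. (2009) proposed independent gamma weights $Z_i$ of shape $m/n$. Their Theorem 4.1 states that, for data attracted to a non-Gaussian stable law, the rescaled points $Z_iX_i$ have the correct weak limit when $m\to\infty$ and $m=o(n)$. They point out that their weights are continuous, so that ties do not arise.

Continuity of the weights suggests a much stronger property. A resampling distribution has finite support, so its total variation distance from a continuous law is one. The gamma scheme has no such obstruction, and might approximate the laws of all scale invariant statistics of the largest observations simultaneously.

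For the sample itself, total variation approximation of a growing number of extremes is classical (Reiss, 1989; Falk et al., 2011). See Padoan and Rizzelli (2024) for recent work on excesses. Bootstrap results for a growing number of extremes, such as Litvinova and Silvapulle (2020) and de Haan and Zhou (2024), concern particular estimators and the tail quantile process. We know of no earlier total variation result for a weighted bootstrap of extremes, and of no lower bound for this problem that covers all weights.

In this paper we show that the gamma scheme does have the stronger property, and we find how far it extends. Under a second order condition with exponent $\rho$, it reproduces $o\{(n/\log n)^{2\rho/(2\rho+1)}\}$ extremes (Theorem 3.1). No non-negative multipliers independent of the data do better over that class (Theorem 4.2). The competing multipliers may be dependent, need not be exchangeable, and may be chosen with knowledge of the tail index. For Pareto data we find the exact asymptotic error of the best multipliers (Theorem 4.1), and we show that gamma weights lose a factor $(\log n)^\alpha$ in the number of extremes (Theorem 4.3).

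The upper bounds use a second moment formula of Bai and Hsing (2005) for broken samples. The lower bounds correlate the fluctuations of the data with those of one bootstrap replicate. This idea is borrowed from tracing attacks (Dwork et al., 2015), and related tests for broken samples with a known joint law appear in Jiao et al. (2025). What is needed here is a single test that works against every weight vector. Each of about $\log k$ scales contributes $k/n$ to its squared signal to noise ratio, which explains the logarithm.

## 2. The weighted bootstrap of the upper order statistics

Let $X=(X_1,\dots,X_n)$ be i.i.d. with law $F$ on $(0,\infty)$. Write $\bar F=1-F$, and let $1\le k<n$. For a vector with ordered coordinates $x_{(1)}\ge x_{(2)}\ge\cdots$, put
$$R_k(x)=\big(x_{(1)}/x_{(k+1)},\dots,x_{(k)}/x_{(k+1)}\big).$$
Every scale invariant statistic of the $k+1$ largest observations is a function of $R_k(X)$.

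A *weight vector* is any random $W\in[0,\infty)^n$ that is independent of $X$ and has at least $k+1$ positive coordinates. Write $WX=(W_iX_i)_{i\le n}$ and define
$$d_{n,k}(W,F)=E\big\|\mathscr L\{R_k(WX)\mid X\}-\mathscr L\{R_k(X)\}\big\|,$$
where $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Since $R_k$ determines $R_j$ for $j<k$, this error is non-decreasing in $k$.

The Bayesian $m$ out of $n$ bootstrap is the case $W=Z$, where the $Z_i$ are i.i.d. $\mathrm{Gamma}(m/n,1)$ and $m>0$. Common factors cancel in $R_k$. Thus the corresponding Dirichlet weights give the same procedure, and no norming constants are needed.

Fix $\alpha>0$. Let $F_0$ be the Pareto law, $\bar F_0(x)=x^{-\alpha}$ for $x\ge1$. Let $\Pi_k$ be the law of $k$ ordered independent observations from $F_0$. Under $F_0$, the vector $R_k(X)$ has law $\Pi_k$. We mostly work with
$$Y_i=\alpha\log X_i,\qquad \xi_i=\alpha\log W_i,\qquad V_i=Y_i+\xi_i .$$
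Under $F_0$ the $Y_i$ are standard exponential. Throughout, $k$, $m$ and $W$ may depend on $n$, the letter $C$ denotes a constant that may change, and $\Phi$ is the standard normal distribution function.

The first lemma is a standard type of bound; compare Reiss (1989).

**Lemma 2.1.** *Let $V_1,\dots,V_n$ be i.i.d., with a hazard rate $r$ on $(u,\infty)$ satisfying $|r-1|\le\varepsilon\le1/2$. Then*
$$\|\mathscr L\{R_k(e^{V/\alpha})\}-\Pi_k\|\le P(V_{(k+1)}\le u)+\varepsilon\sqrt k .$$

**Proof.** Given $V_{(k+1)}=\tau>u$, the $k$ excesses over $\tau$ form an ordered i.i.d. sample with hazard rate $r(\tau+\cdot)$. The relative entropy of the standard exponential law with respect to this excess law is
$$\int_0^\infty e^{-t}\{r(\tau+t)-1-\log r(\tau+t)\}\,dt\le\varepsilon^2 .$$
Apply Pinsker's inequality to the product measures. □

Next we state the formula of Bai and Hsing (2005). For general sample spaces, see Jiao et al. (2025, Theorem 1 and Remark 1).

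Let $(Y_i,U_i)_{i\le n}$ be i.i.d. pairs whose law has a square integrable density $\varkappa$ with respect to the product of its marginals. Let $1=\sigma_0\ge\sigma_1\ge\cdots$ be the singular values of the kernel $\varkappa$. Then $\sigma_1$ is the maximal correlation of the pair, and
$$\chi:=\sum_{j\ge1}\sigma_j^2=\|\varkappa\|_2^2-1 .$$
Let $\tilde P$ be the law of $(Y,U)$ after a uniform random permutation of the $U_i$. Let $\tilde Q$ be the product of the laws of $Y$ and $U$, and put $\varkappa_n=d\tilde P/d\tilde Q$. The formula says that $E_{\tilde Q}\varkappa_n^2$ is the coefficient of $z^n$ in $\prod_{j\ge0}(1-z\sigma_j^2)^{-1}$. Hence, if $\sigma_1<1$,
$$E_{\tilde Q}\varkappa_n^2\le\prod_{j\ge1}(1-\sigma_j^2)^{-1}\le\exp\{\chi/(1-\sigma_1^2)\}.\tag{2.1}$$

**Lemma 2.2.** *Let $k\ge2$, and let the $\xi_i$ be i.i.d. with a density $g\le\gamma$. Suppose that $k+k^{2/3}\le nP(V_1>u)\le2k$, and that the hazard rate of $V_1$ satisfies $|r-1|\le\varepsilon\le1/2$ on $(u,\infty)$. Then, with an absolute constant $C$,*
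$$E\big\|\mathscr L\{R_k(WX)\mid X\}-\Pi_k\big\|\le C\big(\sqrt{\gamma\log k}+\varepsilon\sqrt k+k^{-1/3}\big).$$

**Proof.** For $b>0$, put $U_i=V_i$ if $u<V_i\le u+b$, and $U_i=-\infty$ otherwise. Whatever $F$ is,
$$\chi=\int_u^{u+b}\frac{E\{g(v-Y_1)^2\}}{E\,g(v-Y_1)}\,dv+\frac{E\{P(U_1=-\infty\mid Y_1)^2\}}{P(U_1=-\infty)}-1\le\gamma b.\tag{2.2}$$
Take $b=4\log k$. We may assume $\gamma b\le1/2$, since otherwise the assertion is trivial. As $\sigma_1^2\le\chi$, (2.1) gives
$$\|\tilde P-\tilde Q\|\le\tfrac12(e^{2\gamma b}-1)^{1/2}\le C\sqrt{\gamma\log k}.$$
This bounds the expected distance between the conditional and unconditional laws of any symmetric function of $U$.

The vector $R_k(WX)$ agrees with such a function unless $V_{(k+1)}\le u$ or $V_{(1)}>u+b$. By Chebyshev's inequality, the first event has probability at most $2k^{-1/3}$. The second has probability at most $2ke^{-b/2}=2/k$. Finally, Lemma 2.1 compares the unconditional law with $\Pi_k$. □

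## 3. Consistency for regularly varying tails

For $\rho>0$, let $\mathscr H(\alpha,\rho)$ be the class of laws on $(0,\infty)$ that have a density $f$ on some right half-line, with
$$xf(x)/\bar F(x)=\alpha+O(x^{-\alpha\rho}),\qquad x\to\infty .$$
For $F$ in this class,
$$\|\mathscr L\{R_k(X)\}-\Pi_k\|\to0\quad\text{if }k=o(n^{2\rho/(2\rho+1)}).\tag{3.1}$$
Indeed, by monotonicity we may assume $k\to\infty$. Lemma 2.1 then applies to the $Y_i$, with $nP(Y_1>u)=2k$ and $\varepsilon=O\{(k/n)^\rho\}$.

**Theorem 3.1.**

(i) *Let $\bar F$ be regularly varying with index $-\alpha$, and let $m\to\infty$ with $m=o(n)$. For every fixed $k$,*
$$E\big\|\mathscr L\{R_k(ZX)\mid X\}-\Pi_k\big\|\to0 .$$

(ii) *Let $F\in\mathscr H(\alpha,\rho)$. If $k=o(m^{2\rho/(2\rho+1)})$ and $m\log(k+1)=o(n)$, then $d_{n,k}(Z,F)\to0$.*

Part (i) requires no smoothness, and $F$ may be discrete.

**Proof.** Put $\theta=m/n$, which we may assume is at most one. The density of $\xi_1$ at $\alpha\log z$ is $z^\theta e^{-z}/\{\alpha\Gamma(\theta)\}\le2\theta/\alpha$. So we may take $\gamma=2\theta/\alpha$ in Lemma 2.2.

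Let $\ell(y)=y^\alpha\bar F(y)$ and $\zeta\sim\mathrm{Gamma}(\alpha+\theta,1)$. Then
$$P(Z_1X_1>x)=\frac1{\Gamma(\theta)}\int_0^\infty\bar F(y)\Big(\frac xy\Big)^\theta e^{-x/y}\frac{dy}y=\frac{\Gamma(\alpha+\theta)}{\Gamma(\theta)}\,x^{-\alpha}E\ell(x/\zeta).\tag{3.2}$$
Differentiating the integral in $x$ shows that the hazard rate of $V_1$ satisfies
$$r(\alpha\log x)-1=\frac{E\{(\zeta-E\zeta)\,\ell(x/\zeta)\}}{\alpha\,E\ell(x/\zeta)}.\tag{3.3}$$
Also $nP(Z_1X_1>x)\ge nP(Z_1>1)\bar F(x)\ge m\bar F(x)/C$. Hence the solution $x_n$ of $nP(Z_1X_1>x_n)=2k$ tends to infinity whenever $m/k\to\infty$.

(i) We have $\ell(x/z)/\ell(x)\to1$ as $x\to\infty$. For large $x$ this ratio is at most $C\max(z^{\alpha/2},z^{-\alpha/2})$, for all $z>0$. When $x/z$ exceeds a large constant, this is Potter's bound. Otherwise it follows from $\ell(x/z)\le C$ and $1/\ell(x)\le Cx^{\alpha/2}$.

By dominated convergence, (3.3) tends to zero as $x\to\infty$, uniformly in $\theta\le1$. Lemma 2.2 therefore bounds the upper limit of the error by $Ck^{-1/3}$ for each fixed $k\ge2$. The error is non-decreasing in $k$, so this upper limit is zero.

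(ii) Integrating the condition on $f$ gives a constant $\ell_0>0$ such that $|\ell(y)-\ell_0|\le Cy^{-\alpha\rho}$ for all $y>0$. Thus (3.3) is $O(x^{-\alpha\rho})$, uniformly in $\theta\le1$, and (3.2) gives $x_n^\alpha\asymp m/k$.

We may enlarge $k$ so that $k\to\infty$ and the hypotheses still hold. The bound in Lemma 2.2 is then of order
$$\sqrt{m\log k/n}+\sqrt k\,(k/m)^\rho+k^{-1/3}\to0 .$$
Combine this with (3.1). □

## 4. Lower bounds for arbitrary weights

Take $F=F_0$. Let $P_W$ be the joint law of $(Y,R)$ with $R=R_k(WX)$. Let $Q$ be the law under which $R\sim\Pi_k$ is independent of $Y$. Then
$$d_{n,k}(W,F_0)=\|P_W-Q\| .$$
We construct a test of $Q$ that does not depend on $W$. Assume $k\to\infty$, and set
$$L=\log k-\sqrt{\log k},\qquad B=\log L,\qquad\delta=1/B,\qquad k'=k-B\sqrt k .$$

For $t\ge0$, let $K(t)=\#\{j:\alpha\log R_j>t\}$, where the $R_j$ are the coordinates of $R$. Put $K^\circ(t)=K(t)-ke^{-t}$. Let $\mathscr E$ be the event that
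$$|K^\circ(t)|\le B\sqrt{ke^{-t}}\ \text{ for }0\le t\le L+2,\qquad\text{and}\qquad\int_0^{L+1}e^{t/2}K^\circ(t)\,dt\le B\sqrt{kL}.$$
This event says that the replicate, taken alone, looks like a Pareto sample.

To compare the replicate with the data, take a shift $a=a_n\ge0$ and put $n_a=ne^{-a}$. For $0\le s\le L$ define
$$A(s)=\sqrt{\frac{e^s}{n_a}}\Big(\sum_{i=1}^nI\{Y_i>s+a\}-n_ae^{-s}\Big),\qquad G(s)=\sqrt{\frac{e^s}k}\;\frac{K^\circ(s+\delta)-K^\circ(s+2\delta)}\delta .$$
The test statistic is
$$T=\langle A,G\rangle/\sqrt L,$$
with the inner product of $L^2[0,L]$.

For a deterministic weight vector $w$, the expected number of $V_i$ above $t$ is
$$\Lambda(t)=\sum_i\min(1,e^{\xi_i-t}).$$
Let $t_0$ be the unique solution of $\Lambda(t_0)=k'$, and define
$$q(w)=\frac1k\sum_{i:\ \xi_i-t_0\le\delta-a}e^{\xi_i-t_0}.$$
Roughly, $q(w)$ is the fraction of the bootstrap extremes whose weights force them to come from observations with $Y_i>a$.

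**Lemma 4.1.** *Let $k\to\infty$, and let $w=w_n$ be deterministic weight vectors with $\liminf P_w(\mathscr E)>0$.*

(i) *We have $Q(\mathscr E)\to1$ and $\#\{i:\xi_i>t_0+\delta\}=O(B^2\sqrt k)$.*

(ii) *Suppose also that $k\log k/n_a\to c\in(0,\infty)$. Under $Q$, $T\to_d N(0,1)$. Under $P_w$, there are random variables $T'\to_dN(0,1)$ and constants $\mu_n$ such that*
$$(T-\mu_n-T')I_{\mathscr E}\xrightarrow{P}0,\qquad q(w)\sqrt c-o(1)\le\mu_n\le\sqrt c+o(1).$$
*If $a=0$, then $q(w)\to1$.*

The proof is given in Appendix A. In the setting of (ii), it follows that for each fixed $x$, uniformly over all deterministic weight vectors,
$$P_w(\mathscr E,\ T\le x)\le\Phi\{x-q(w)\sqrt c\}+o(1),\tag{4.1}$$
and that $q(w)$ may be replaced by $1$ when $a=0$. Indeed, along a subsequence violating this, $P_w(\mathscr E)$ would be bounded away from zero and the lemma would apply. Because it is uniform, (4.1) can be integrated over any law of $W$.

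**Theorem 4.1.** *Uniformly in $1\le k<n$,*
$$\inf_Wd_{n,k}(W,F_0)=2\Phi\Big(\frac12\sqrt{\frac{k\log n}n}\Big)-1+o(1),$$
*where the infimum is over all weight vectors. If $k\log n/n\to c\in(0,\infty)$, this value is attained asymptotically by i.i.d. $\mathrm{Beta}(\alpha\theta,1)$ weights, where $\theta/(1+\theta)=(k+k^{2/3})/n$.*

**Proof.** The infimum is non-decreasing in $k$. By passing to subsequences, it therefore suffices to treat $k\log n/n\to c\in(0,\infty)$. In this case $\log k\sim\log n$.

For the lower bound take $a=0$ and consider the event $\mathscr E\cap\{T\le\sqrt c/2\}$. Its $Q$-probability tends to $\Phi(\sqrt c/2)$. By (4.1), its $P_W$-probability is at most $\Phi(-\sqrt c/2)+o(1)$, uniformly in $W$.

For the upper bound take the stated beta weights, so that $-\xi_i$ is exponential with rate $\theta\sim k/n$. Put $p=\theta/(1+\theta)$. The density of $V_1$ on $(0,\infty)$ is $pe^{-v}$. Given $V_1=v>0$, the variable $Y_1-v$ is exponential with rate $1+\theta$.

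Define $U_i$ as in the proof of Lemma 2.2, with $u=0$ and $b=\log n$. By (2.2), $\chi\le\theta\log n\to c$. To bound $\sigma_1$, let $Eh(Y_1)=0$ and $Eh(Y_1)^2=1$. Young's convolution inequality gives
$$\int_0^\infty pe^{-v}\{E(h(Y_1)\mid V_1=v)\}^2dv=p\int_0^\infty\Big(\int_v^\infty h(y)e^{-y/2}(1+\theta)e^{-(\frac12+\theta)(y-v)}dy\Big)^2dv\le4p .$$
Since $h(Y_1)$ is centered, the atom $\{U_1=-\infty\}$ contributes at most $p/(1-p)=\theta$ to $E[\{E(h(Y_1)\mid U_1)\}^2]$. Hence $\sigma_1^2\le5\theta\to0$, and (2.1) yields
$$\limsup E_{\tilde Q}\varkappa_n^2\le e^c.\tag{4.2}$$

With probability tending to one, the $k+1$ largest $V_i$ lie in $(0,\log n]$. By Lemma 2.1, the unconditional law of $R_k(WX)$ is within $o(1)$ of $\Pi_k$. Thus, if $R$ is computed from $U$, the laws of $(Y,R)$ under $\tilde P$ and $\tilde Q$ are within $o(1)$ of $P_W$ and $Q$, respectively. In particular,
$$d_{n,k}(W,F_0)\le\|\tilde P-\tilde Q\|+o(1).$$
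Moreover $P_W(\mathscr E)\to1$, since $\mathscr E$ depends only on $R$. Lemma 4.1, applied conditionally on $W$, shows that $T\to_dN(\sqrt c,1)$ under $\tilde P$. Under $\tilde Q$ we have $T\to_dN(0,1)$.

We finish with the $L^2$ argument familiar from small subgraph conditioning (Janson, 1995). Let $N$ be standard normal, $\psi(x)=\exp(\sqrt c\,x-c/2)$ and $\psi_j=\min(\psi,j)$. Note that $E\psi(N)^2=e^c$. By (4.2) and the two normal limits,
$$\limsup_nE_{\tilde Q}\{\varkappa_n-\psi_j(T)\}^2\le e^c-2E\psi(N)\psi_j(N)+E\psi_j(N)^2=E\{\psi(N)-\psi_j(N)\}^2 .$$
The right side tends to zero as $j\to\infty$. Therefore
$$\|\tilde P-\tilde Q\|=\tfrac12E_{\tilde Q}|\varkappa_n-1|\to\tfrac12E|\psi(N)-1|=2\Phi(\sqrt c/2)-1.\qquad\square$$

The shifted tests give further information about weights that are consistent.

**Lemma 4.2.** *Suppose $k\to\infty$ and $d_{n,k}(W,F_0)\to0$. Then $k\log n/n\to0$, and*
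$$P\big(\#\{i:\xi_i>t_0+\delta\}\le B^3\sqrt k\big)\to1.\tag{4.3}$$
*Moreover, for every $c>0$, the shift $a=\log\{cn/(k\log k)\}$ gives $q(W)\xrightarrow{P}0$.*

**Proof.** The first claim follows from Theorem 4.1, and it ensures that $a\ge0$ eventually. Since $P_W(\mathscr E)\to1$, the realized weights $w$ satisfy $P_w(\mathscr E)\ge1/2$ with probability tending to one. So Lemma 4.1(i) gives (4.3). Finally, (4.1) with $x=0$ gives
$$d_{n,k}(W,F_0)\ge E\Phi\{q(W)\sqrt c\}-\tfrac12-o(1).\qquad\square$$

Thus a consistent scheme must make most of its extremes out of observations ranked well beyond the top $k\log k$. At that depth a tail that is only approximately Pareto produces bias. Let $F_\rho\in\mathscr H(\alpha,\rho)$ be the law on $[1,\infty)$ with
$$xf(x)/\bar F_\rho(x)=\alpha(1-\tfrac12x^{-\alpha\rho}).$$

**Theorem 4.2.** *For $\alpha,\rho>0$ and any sequence $1\le k<n$, the following are equivalent.*

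(a) $k=o\{(n/\log n)^{2\rho/(2\rho+1)}\}$.

(b) *For some sequence $m$, the Bayesian $m$ out of $n$ bootstrap satisfies $d_{n,k}(Z,F)\to0$ for every $F\in\mathscr H(\alpha,\rho)$.*

(c) *Some sequence of weight vectors satisfies both $d_{n,k}(W,F_0)\to0$ and $d_{n,k}(W,F_\rho)\to0$.*

**Proof.** Under (a), the choice $m=(k^{1+1/(2\rho)}n/\log n)^{1/2}$ meets the conditions of Theorem 3.1(ii). This gives (b), which clearly implies (c).

Suppose that (c) holds and (a) fails. Passing to a subsequence and decreasing $k$, we may assume $k\sim c_0(n/\log n)^{2\rho/(2\rho+1)}$ with $c_0>0$. Put $a=\log\{n/(k\log k)\}$. Then
$$\liminf\sqrt k\,e^{-\rho a}>0.\tag{4.4}$$
By (3.1) and (c), the unconditional law of $R_k(WX)$ under $F_\rho$ is within $o(1)$ of $\Pi_k$. We show that this is impossible.

Rescale the weights so that $t_0=0$. By Lemma 4.2, with probability tending to one they satisfy
$$\#\{i:\xi_i>\delta\}\le B^3\sqrt k,\qquad\sum_{i:\ \xi_i>\delta-a}\min(1,e^{\xi_i})\ge k/2.$$
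Fix such weights. The estimates that follow are uniform over them.

Under $F_\rho$, the hazard rate of $Y_i$ is $r(y)=1-\frac12e^{-\rho y}$. Hence $e^{-y}\le P(Y_i>y)\le C_0e^{-y}$ for $y\ge0$, where $C_0=e^{1/(2\rho)}$. Put $t_1=\log(4C_0)$. The expected number of $V_i$ above $t_1$ is at most
$$C_0e^{\delta-t_1}k+B^3\sqrt k\le k/2$$
for large $n$. The expected number of these that also have $\xi_i>\delta-a$ is at least $e^{-t_1}k/2$.

Let $\tau=V_{(k+1)}$, $\mathscr I=\{i:V_i>\tau\}$ and $u_i=(\tau-\xi_i)_+$. By Chebyshev's inequality, with probability tending to one $\tau\le t_1$ and
$$\#\{i\in\mathscr I:u_i\le t_1+a\}\ge e^{-t_1}k/4.\tag{4.5}$$

Condition on $\mathscr I$ and $(Y_i)_{i\notin\mathscr I}$, which determine $\tau$ and the $u_i$. The $Y_i$, $i\in\mathscr I$, are then independent, each conditioned to exceed $u_i$. Therefore the variables $E_i=\int_{u_i}^{Y_i}r(y)\,dy$, $i\in\mathscr I$, are i.i.d. standard exponential. Since $Y_i-u_i\ge E_i$,
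$$V_i-\tau\ge Y_i-u_i=E_i+\frac12\int_{u_i}^{Y_i}e^{-\rho y}dy\ge E_i+\frac{e^{-\rho u_i}(1-e^{-\rho E_i})}{2\rho}.$$
By (4.4), (4.5) and the law of large numbers, there is $c_1>0$ such that, with probability tending to one,
$$S:=\sum_{i\in\mathscr I}(V_i-\tau)\ge\sum_{i\in\mathscr I}E_i+c_1\sqrt k .$$
Hence $\limsup P(S\le k)\le\Phi(-c_1)<1/2$. But $S$ is a function of $R_k(WX)$, and under $\Pi_k$ it has the $\mathrm{Gamma}(k,1)$ law, for which this probability tends to $1/2$. This is a contradiction. □

### 4.1. Example (gamma weights and Pareto data)

Gamma weights are optimal in the sense of Theorem 4.2. At the Pareto law itself they fall short of the beta weights, because they are unbounded.

**Theorem 4.3.** *Let $k\to\infty$, and put $z_n=\{\Gamma(\alpha)m/k\}^{1/\alpha}$.*

(i) *If $m\log k/n\to0$ and $\liminf z_n/\log k>1/2$, then $d_{n,k}(Z,F_0)\to0$.*

(ii) *If $d_{n,k}(Z,F_0)\to0$, then $m\log k/n\to0$ and $\liminf z_n/\log k\ge1/2$.*

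*Consequently, some choice of $m$ gives $d_{n,k}(Z,F_0)\to0$ if and only if $k=o\{n/(\log n)^{1+\alpha}\}$.*

**Proof.** Put $\theta=m/n$.

(i) Here $\ell(y)=\min(y^\alpha,1)$, so $0\le1-\ell(x/\zeta)\le I\{\zeta>x\}$. Thus (3.3) is $O(x^{\alpha+1}e^{-x})$, uniformly in $\theta\le1$. By (3.2), the solution of $nP(Z_1X_1>x_n)=k+k^{2/3}$ satisfies $x_n\sim z_n$. Lemma 2.2 applies with $\gamma=2\theta/\alpha$ and $\varepsilon=o(k^{-1/2})$.

(ii) First use the equivalent weights $W=Z/(1+\theta)$. Put $\nu=nEW_1^\alpha$, so that $\nu\asymp\min(m,n)$. Suppose that $\nu\log k/n\ge c_0>0$ along a subsequence. Lemma 4.2 then gives $\nu/k\to\infty$.

We have $EW_1^{\alpha+1}/EW_1^\alpha=(\theta+\alpha)/(1+\theta)\le1+\alpha$. With $w_0=4(1+\alpha)$, the sum $S_0=\sum_iW_i^\alpha I\{W_i\le w_0\}$ therefore has mean at least $3\nu/4$. Its variance is at most $w_0^\alpha\nu$. Also $\Lambda\{\log(2\nu/k)\}$ is a sum of independent $[0,1]$-valued variables, with total mean at most $k/2$. So, with probability tending to one,
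$$S_0\ge\frac{2\nu}3,\qquad\Lambda\Big(\log\frac{2\nu}k\Big)<k',\qquad\Lambda\Big(\log\frac\nu{2k}\Big)\ge\frac{2kS_0}\nu>k'.$$
On this event $\nu/(2k)\le e^{t_0}\le2\nu/k$.

Take $c=c_0/(2w_0^\alpha)$ in Lemma 4.2. Then $a\le t_0-\alpha\log w_0$, so $q(W)\ge S_0e^{-t_0}/k\ge1/3$. This contradicts the lemma. Hence $\min(m,n)\log k/n\to0$, and so $m\log k/n\to0$.

Now use $W=Z$, and suppose that $z_n\le\beta\log k$ along a subsequence, where $0<\beta<1/2$. Choose $\beta'\in(\beta,1/2)$ and put $x=\beta'\log k$. For some $p_0\in(0,1)$ and all large $n$,
$$E\Lambda(\alpha\log x)\le nx^{-\alpha}EZ_1^\alpha\le p_0k .$$
Let $t_1\le\alpha\log x$ solve $E\Lambda(t_1)=p_0k$. By Chebyshev's inequality, $P(t_0<t_1)\to1$.

The density of $\xi_1$ is log-concave, and hence so is its survival function. It follows that
$$\frac{P(V_1>t)}{P(\xi_1>t+\delta)}=\int_0^\infty\frac{P(\xi_1>t-y)}{P(\xi_1>t+\delta)}\,e^{-y}dy$$
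is non-decreasing in $t$. Comparing $t_1$ with $\alpha\log x$ gives
$$nP(\xi_1>t_1+\delta)\ge p_0k\,\frac{P(Z_1>xe^{\delta/\alpha})}{x^{-\alpha}EZ_1^\alpha}=k^{1-\beta'+o(1)}.$$
The binomial count $\#\{i:\xi_i>t_1+\delta\}$ therefore exceeds $B^3\sqrt k$ with probability tending to one. This contradicts (4.3).

For the last assertion, (ii) forces $k(\log k)^{1+\alpha}=o(n)$, which is equivalent to the stated condition. Conversely, under that condition $m=k(\log k)^\alpha/\Gamma(\alpha)$ satisfies the hypotheses of (i). □

## 5. Further remarks

1. The logarithm in Theorem 4.2 is a cost of weighting, since other methods avoid it. Let $F\in\mathscr H(\alpha,\rho)$ and $k=o(n^{2\rho/(2\rho+1)})$. Choose $j=o(n^{2\rho/(2\rho+1)})$ with $k=o(j)$. By (3.1), the estimator of Hill (1975) based on $j$ extremes has error $O_P(j^{-1/2})$. By the entropy bound in Lemma 2.1, substituting it for $\alpha$ in $\Pi_k$ is consistent in total variation.

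2. Knowledge of $\alpha$ is used for the sharp constant in Theorem 4.1, but it is not needed for consistency. Take i.i.d. $\mathrm{Beta}(m/n,1)$ weights with $k=o(m)$ and $m=o(n/\log n)$. Lemma 2.2 with $\varepsilon=0$, together with monotonicity in $k$, gives $d_{n,k}(W,F_0)\to0$ for every $\alpha$.

3. The lower bounds concern all events determined by $R_k$ simultaneously, and multipliers that are independent of the data. They do not prevent the consistent bootstrapping of one prescribed statistic for larger $k$.

## Appendix A. Proof of Lemma 4.1

We use a consequence of the theorems of Eicker (1979) and Jaeschke (1979). If $\mathbb U_j$ is the empirical distribution function of $j$ independent uniform variables, then
$$\sup_{0<u<1}\frac{\sqrt j\,|\mathbb U_j(u)-u|}{\sqrt{u(1-u)}}=O_P\big(\sqrt{\log\log j}\big).\tag{A.1}$$
We also need a central limit theorem for inner products, which we obtain by Lindeberg's replacement method.

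**Lemma A.1.** *Let $L\to\infty$, and let $(A,D)=\sum_i(A_i,D_i)$ be a finite sum of independent centered pairs of elements of $L^2[0,L]$. Denote the covariance and cross-covariance operators by $\Sigma_{AA}$, $\Sigma_{DD}$ and $\Sigma_{AD}$. Suppose that*

- *$\|A_i\|+\|D_i\|\le\varepsilon$ for all $i$, where $\varepsilon L^5\to0$;*
- *$E\|A\|^2+E\|D\|^2\le L^2$;*
- *$\Sigma_{AA}$ and $\Sigma_{DD}$ have bounded operator norms;*
- *$\operatorname{tr}(\Sigma_{AA}\Sigma_{DD})+\operatorname{tr}(\Sigma_{AD}^2)\sim L$.*

*Then $(\langle A,D\rangle-E\langle A,D\rangle)/\sqrt L\to_dN(0,1)$.*

**Proof.** Replace the pairs one at a time by independent Gaussian pairs with the same covariances. For fixed $x$, the third derivative of $(u,v)\mapsto\exp(\mathrm ix\langle u,v\rangle/\sqrt L)$ has norm at most $C(1+\|u\|+\|v\|)^3$. Every intermediate sum has fourth norm moment $O(L^4)$. For $3\le p\le6$, the $p$th norm moments of the summands, original or Gaussian, add up to $O(\varepsilon^{p-2}L^2)$. By Taylor's formula, the characteristic function changes by $O(\varepsilon L^5)$. The mean of the inner product does not change.

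For the Gaussian pair, the centered inner product has the form $\sum_j\gamma_j(N_j^2-1)$, with independent standard normal $N_j$. The bounds on the operator norms give $\sup_j|\gamma_j|=O(1)$. The variance is
$$2\sum_j\gamma_j^2=\operatorname{tr}(\Sigma_{AA}\Sigma_{DD})+\operatorname{tr}(\Sigma_{AD}^2)\sim L .$$
Lyapunov's theorem completes the proof. □

We now prove Lemma 4.1. Under $Q$, the first condition defining $\mathscr E$ holds with probability tending to one by (A.1), because $B\sim\log\log k$. The integral in the second condition has mean zero and variance at most $k\iint e^{-|s-t|/2}ds\,dt\le4k(L+1)$. Hence $Q(\mathscr E)\to1$.

Steps 1–5 are carried out under $P_w$, with the weights rescaled so that $t_0=0$. Constants may depend on $\liminf P_w(\mathscr E)$.

*Step 1: the random threshold.* Let $M(t)=\#\{i:V_i>t\}$, $M^\circ(t)=M(t)-k'e^{-t}$ and $\tau=V_{(k+1)}$. Then $K(t)=M(t+\tau)$ for $t\ge0$, and
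$$EM(t)=\Lambda(t),\qquad 0\le\operatorname{Cov}\{M(s),M(t)\}\le\Lambda(s\vee t).$$
With probability tending to one, $k-2B\sqrt k\le M(0)<k$. In that case $\tau\le0$ and $K(-\tau)\ge k-2B\sqrt k$.

Put $\eta=4B/\sqrt k$. On $\mathscr E$, for large $k$,
$$K(\eta)\le ke^{-\eta}+B\sqrt k<k-2B\sqrt k .$$
So $\mathscr E'=\mathscr E\cap\{-\eta\le\tau\le0\}$ satisfies $P_w(\mathscr E\setminus\mathscr E')\to0$.

On $\mathscr E'$ we have $M^\circ(t)=K^\circ(t-\tau)+O(B\sqrt k\,e^{-t})$ for $t\ge0$. The definition of $\mathscr E$ then gives, on $\mathscr E'$,
$$|M^\circ(t)|\le CB\sqrt{ke^{-t}}\quad(0\le t\le L+1),\qquad\int_0^{L+1}e^{t/2}M^\circ(t)\,dt\le CB\sqrt{kL}.\tag{A.2}$$

*Step 2: the mean measure.* For $t\ge0$ put
$$\Delta(t)=\sqrt{e^t/k}\,\{\Lambda(t)-k'e^{-t}\}.$$
This is non-negative, because $e^t\Lambda(t)$ is non-decreasing.

The probability of $\mathscr E'$ is bounded away from zero. So, for a large constant $C$ and each $t\in[0,L+1]$, the event $|M(t)-\Lambda(t)|\le C\sqrt{\Lambda(t)}$ intersects $\mathscr E'$. Since $ke^{-L-1}/B^2\to\infty$, (A.2) yields first $\Lambda(t)\le2ke^{-t}$ and then $\Delta(t)\le CB$, uniformly on $[0,L+1]$.

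The integral in (A.2) consequently has variance at most $8k(L+1)$. The same intersection argument gives $\int_0^{L+1}\Delta(t)\,dt\le CB\sqrt L$. Combining the two bounds on $\Delta$,
$$\int_0^{L+1}\Delta(t)^2dt\le CB^2\sqrt L.\tag{A.3}$$

Each index with $\xi_i>\delta$ contributes $1-e^{-\delta}$ to $\Lambda(\delta)-e^{-\delta}\Lambda(0)=O(B\sqrt k)$, and the other indices contribute non-negative amounts. There are therefore $O(B^2\sqrt k)$ such indices, which proves (i).

It follows that $\sum_{\xi_i\le\delta}e^{\xi_i}\sim k$. In particular, $q(w)\to1$ when $a=0$.

The sum of the densities of the $V_i$ is $\lambda(t)=e^{-t}\sum_{\xi_i\le t}e^{\xi_i}\le\Lambda(t)$. Hence, uniformly on $[\delta,L+1]$,
$$\lambda(t)=(1+o(1))\,ke^{-t},\tag{A.4}$$
and the indices with $\xi_i>\delta$ contribute only $o(ke^{-t})$ to $\lambda(t)$.

*Step 3: removing the threshold and the bias.* From now on assume $k\log k/n_a\to c$. The number of $Y_i$ above $a$ is $n_a+O_P(\sqrt{n_a})$, and $\log n_a\sim\log k$. Conditioning on this number and using (A.1), we obtain $\sup_s|A(s)|=O_P(B)$. Also
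$$\Sigma_{AA}(s,t)=e^{-|s-t|/2}-e^{-a-(s+t)/2}\ge0,$$
so $\|\Sigma_{AA}\|\le4$ and $\operatorname{tr}\Sigma_{AA}\le L$.

Define $\tilde G$ in the same way as $G$, with $M^\circ$ in place of $K^\circ$. On $\mathscr E'$,
$$|K^\circ(t)-M^\circ(t)|\le M(t-\eta)-M(t)+B\sqrt k\,e^{-t}.$$
Since $\Lambda(t-\eta)\le e^\eta\Lambda(t)$, the right side has mean at most $CB\sqrt k\,e^{-t}$ on $[0,L+1]$. Thus $E\{I_{\mathscr E'}\int_0^L|G-\tilde G|\}\le CB^2$, and
$$I_{\mathscr E'}\langle A,G-\tilde G\rangle=O_P(B^3)=o_P(\sqrt L).$$

Next, $|E\tilde G(s)|\le B\{\Delta(s+\delta)+\Delta(s+2\delta)\}$. By (A.3),
$$E\langle A,E\tilde G\rangle^2\le4\|E\tilde G\|^2\le CB^4\sqrt L=o(L).$$
With $D=\tilde G-E\tilde G$, we have shown that
$$\big(T-\langle A,D\rangle/\sqrt L\big)I_{\mathscr E}\xrightarrow P0.\tag{A.5}$$

*Step 4: normality.* Let $\varphi=\delta^{-1}I_{(\delta,2\delta]}$ and $g_i(s)=E\varphi(V_i-s)$. The density of $V_i$ is at most one, so $g_i\le1$. The pair $(A,D)$ is the sum of the independent centered pairs
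$$A_i(s)=\sqrt{e^s/n_a}\,\big(I\{Y_i>s+a\}-e^{-s-a}\big),\qquad D_i(s)=\sqrt{e^s/k}\,\{\varphi(V_i-s)-g_i(s)\}.$$
Their norms are at most $CB\sqrt{Le^L/k}$, which is smaller than every negative power of $L$.

We have $\Sigma_{DD}=J-J'$, where both operators are positive semidefinite and have kernels
$$J(s,t)=\frac{e^{(s+t)/2}}k\int\varphi(v-s)\varphi(v-t)\lambda(v)\,dv,\qquad J'(s,t)=\frac{e^{(s+t)/2}}k\sum_ig_i(s)g_i(t).$$
By (A.4), $J(s,t)=(1+o(1))\,\omega(s-t)$ uniformly, where $\omega$ is the triangular probability density on $[-\delta,\delta]$. For large $n$ this gives
$$\|\Sigma_{DD}\|\le2,\qquad\operatorname{tr}\Sigma_{DD}\le2BL,\qquad\operatorname{tr}(\Sigma_{AA}J)\sim L.$$

If $\xi_i\le\delta$, then $g_i(s)\le e^{-s}$. Over the remaining indices, $\sum g_i(s)^2\le\sum g_i(s)=o(ke^{-s})$ uniformly in $s$. Hence $\operatorname{tr}J'=o(L)$, and so $\operatorname{tr}(\Sigma_{AA}\Sigma_{DD})\sim L$.

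The cross-covariance kernel is
$$\Sigma_{AD}(s,t)=\frac{e^{(s+t)/2}}{\sqrt{n_ak}}\sum_iE\big[\big(I\{Y_i>s+a\}-e^{-s-a}\big)\varphi(V_i-t)\big].\tag{A.6}$$
By (A.4), its absolute value is at most $2\sqrt{k/n_a}\,e^{(s-t)/2}$. The integral of its square over $\{s<t\}$ is therefore at most $4kL/n_a=O(1)$. The integral of its square over all of $[0,L]^2$ is at most $\|\Sigma_{DD}\|\operatorname{tr}\Sigma_{AA}\le2L$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(\Sigma_{AD}^2)=2\iint_{s<t}\Sigma_{AD}(s,t)\Sigma_{AD}(t,s)\,ds\,dt=O(\sqrt L).$$

All the conditions of Lemma A.1 now hold. With $\mu_n=E\langle A,D\rangle/\sqrt L$, we conclude that
$$T'=\langle A,D\rangle/\sqrt L-\mu_n\to_dN(0,1).$$

*Step 5: the mean.* If $\xi_i\le\delta-a$, then $\varphi(V_i-s)>0$ forces $Y_i>s+a$, and $g_i(s)=(1+O(\delta))e^{\xi_i-s}$. Together with (A.4), this gives, uniformly in $s$,
$$(1-o(1))\,q(w)\,ke^{-s}\le\sum_iE\big[I\{Y_i>s+a\}\varphi(V_i-s)\big]\le(1+o(1))\,ke^{-s}.$$
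On the diagonal of (A.6), the subtracted term is $e^{-s-a}\sum_ig_i(s)\le2ke^{-2s}$. Since $\mu_n=L^{-1/2}\int_0^L\Sigma_{AD}(s,s)\,ds$ and $kL/n_a\to c$, we obtain
$$q(w)\sqrt c-o(1)\le\mu_n\le\sqrt c+o(1).$$
With (A.5), this proves the assertions under $P_w$.

*Step 6: the law under $Q$.* Here $G$ is centered and independent of $A$. It has the same law as $D$ for a weight vector with $k$ of the $\xi_i$ equal to $0$ and the rest equal to $-\infty$, for which $\lambda(t)=ke^{-t}$. The calculations of Step 4 apply with $\Sigma_{AD}=0$, and Lemma A.1 gives $T\to_dN(0,1)$. □
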